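# Componentwise perturbation analysis for the generalized Schur decomposition with multiple or clustered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known linear componentwise bounds for the generalized Schur decomposition require distinct eigenvalues. We remove this assumption. For every regular matrix pair and all small perturbations, each entry of the basic perturbation vectors is bounded by a constant times an explicit power of the perturbation size. The exponent is read from the Jordan structure, and it is attained by the largest entry of the corresponding lower left block. For nonderogatory pairs we also find the leading constant of each entry, exactly unless several eigenvalues produce the same exponent. For these pairs we further prove nonlinear bounds for all four factors, with constants and a range of validity that do not depend on the eigenvalue gaps. Finally, the first order bound for a simple eigenvalue is turned into a rigorous one, valid as long as its pseudospectral component contains no other eigenvalue.

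## 1 Introduction

A regular pair of matrices $A,B\in\mathbb C^{n\times n}$, $n\ge2$, has a generalized Schur decomposition
$$A=UTV^H,\qquad B=URV^H, \tag{1.1}$$
with unitary $U,V$ and upper triangular $T=(t_{ij})$, $R=(r_{ij})$. Its eigenvalues are $\lambda_k=t_{kk}/r_{kk}\in\mathbb C\cup\{\infty\}$. The pair is nonderogatory if each eigenvalue has only one Jordan block. When the pair is perturbed, the strictly lower triangular entries $x_{ij}$ of $U^H\Delta U$ and $y_{ij}$ of $V^H\Delta V$ form the basic perturbation vectors $x$ and $y$.

Normwise bounds were obtained by Konstantinov, Petkov and Christov [3] for the Schur decomposition and by Sun [13] for (1.1). Petkov [7] gave a componentwise analysis of the former. Zhang, Li and Wei [15] extended it to (1.1). Their basic theorem bounds $|x_{ij}|$ and $|y_{ij}|$, to first order, by the perturbation size $\varepsilon$ times the norm of a row of $L^{-1}$, where $L$ is the matrix of the linearized problem. All these works assume distinct eigenvalues, since the linearized problem is singular otherwise.

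For multiple eigenvalues, the Hölder stability of a single invariant subspace of a matrix was studied in [8, 9]. Minenkova, Nitch-Griffin and Olshevsky [5] proved a normwise bound $O(\varepsilon^{1/n})$ for the Schur factors of a nonderogatory matrix. Xu [14] extended Lidskii's expansions [4, 6] to invariant subspaces, for perturbations in a fixed generic direction. These results concern a fixed Jordan structure. They do not give the worst case of the individual entries $x_{ij},y_{ij}$, or describe the passage from close to equal eigenvalues.

In this paper, the basic theorem of [15] is improved in three ways. Throughout, the perturbed eigenvalues are ordered consistently with the unperturbed ones (Definition 1).

- For every regular pair, $|x_{ij}|$ and $|y_{ij}|$ are $O(\varepsilon^{\theta_{ij}})$ with an explicit $\theta_{ij}\in[0,1]$. This order is attained in the block with rows $i,\dots,n$ and columns $1,\dots,j$ (Theorem 1).
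- For pairs bounded away from the singular and the derogatory ones, we give nonlinear bounds that are uniform in the eigenvalue gaps. We also bound the error of the linear approximation (Theorem 2).
- For nonderogatory pairs, we determine the best asymptotic constant of each entry. It is given in closed form unless several eigenvalues tie in the definition of $\theta_{ij}$, and it is the constant of [15] when the eigenvalues are distinct (Theorem 3).

For a Jordan block of order $n$, for example, the entry $y_{ij}$ has the exact worst-case order $\varepsilon^{(i-j)/n}$, where the normwise theory gives $\varepsilon^{1/n}$.

Section 2 contains notation and three lemmas. The three results above are proved in Sections 3, 4 and 5. Section 6 treats the factors $U,V,T,R$, and Section 7 treats simple eigenvalues. Examples are worked out in Section 8.

## 2 Preliminaries

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ with $C$ independent of $\varepsilon$ and of the perturbed decomposition, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. In Sections 3 and 5, $C$ may depend on (1.1). In Sections 4 and 6, it depends only on $n$ and a parameter $\eta$.

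Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. The complete and elementary symmetric polynomials of degree $d$ are $h_d$ and $e_d$, and $f[z_1,\dots,z_k]$ is a divided difference. The norm of a polynomial is the Euclidean norm of its coefficient vector. For polynomials of bounded degree, compactness of the unit sphere gives
$$\|fg\|\asymp\|f\|\,\|g\|. \tag{2.1}$$

Consider a regular perturbed pair
$$\widetilde A=A+\Delta A=\widetilde U\widetilde T\widetilde V^H,\qquad \widetilde B=B+\Delta B=\widetilde U\widetilde R\widetilde V^H,\qquad \left\|\begin{bmatrix}\Delta A\\ \Delta B\end{bmatrix}\right\|_F\le\varepsilon. \tag{2.2}$$
A tilde always marks a perturbed quantity, and $\Delta U=\widetilde U-U$, and so on. The phases of the columns are chosen so that $u_k^H\widetilde u_k\ge0$ and $v_k^H\widetilde v_k\ge0$. For $i>j$ we have $x_{ij}=u_i^H\widetilde u_j$ and $y_{ij}=v_i^H\widetilde v_j$.

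Let $\Lambda_\varepsilon$ be the set of eigenvalues of all pairs within distance $\varepsilon$ of $(A,B)$. Every point counts as an eigenvalue of a singular pair.

**Definition 1.** The decomposition (2.2) is *admissible* if, for each $k$, the points $\widetilde\lambda_k$ and $\lambda_k$ lie in the same connected component of $\Lambda_\varepsilon$.

If all pairs within distance $\varepsilon$ are regular, each has an admissible decomposition, obtained by following the eigenvalues along the segment from $(A,B)$. For distinct eigenvalues and small $\varepsilon$, this is the decomposition studied in [15]. For $i>j$ put
$$\omega^y_{ij}(\varepsilon)=\sup\ \max_{k\ge i,\ l\le j}|y_{kl}|,$$
where the supremum is over all perturbations and admissible decompositions in (2.2). Define $\omega^x_{ij}$ in the same way. With $\mathcal V_k=\operatorname{span}(v_1,\dots,v_k)$,
$$\max_{k\ge i,\ l\le j}|y_{kl}|\asymp\max\{\operatorname{dist}(v,\mathcal V_{i-1}):\ v\in\widetilde{\mathcal V}_j,\ \|v\|_2=1\}. \tag{2.3}$$

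A *rotation* replaces $(A,B)$ by $(cA+sB,-\bar sA+\bar cB)$, where $|c|^2+|s|^2=1$. It preserves $U$, $V$, $\varepsilon$, admissibility and chordal distances. We may therefore assume, outside Section 7, that $B$ is nonsingular. Set $M=B^{-1}A$. Then $S=V^HMV=R^{-1}T$ is triangular, and
$$E:=\widetilde M-M=\widetilde B^{-1}(\Delta A-\Delta B\,M)=E_0+O(\varepsilon^2),\qquad E_0=B^{-1}(\Delta A-\Delta B\,M). \tag{2.4}$$
Conversely, every $E$ with $\|E\|_F\le\varepsilon/\|B\|_2$ arises from $\Delta A=BE$, $\Delta B=0$. Every complete flag of $\widetilde M$-invariant subspaces gives a decomposition (2.2), with $\widetilde U$ taken from the QR factorization of $\widetilde B\widetilde V$.

The factor $U$ is related in the same way to $M'=AB^{-1}$, whose perturbation is $(\Delta A-M'\Delta B)\widetilde B^{-1}$. The matrix $B$ maps $\mathcal V_k$ onto $\operatorname{span}(u_1,\dots,u_k)$, and Jordan chains of $M$ onto those of $M'$. Hence we give the proofs for $y$ only. Replacing $M$ by $M'$ gives those for $x$.

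**Lemma 1.** *Let $1\le a\le m$, $0<\varepsilon\le1$, and $f_0,\dots,f_a\in\mathbb C$ with $f_a=1$. Suppose that $|w_k|\le1$ for $1\le k\le a$, that $w_k=0$ for $k>m$, and that*
$$\Big|\sum_{t=0}^af_tw_{k+t}\Big|\le\varepsilon,\qquad 1\le k\le m.$$
*Then $|w_k|\le C\varepsilon^{(k-a)/m}$ for $a<k\le m$, where $C$ depends only on $m$.*

*Proof.* Put $r=\varepsilon^{1/m}$, $\hat w_k=r^{a-k}w_k$ and $\hat f_t=r^{t-a}f_t$. Then
$$\Big|\sum_{t=0}^a\hat f_t\hat w_{k+t}\Big|\le r^{m-k},\qquad 1\le k\le m. \tag{2.5}$$
Let $F(z)=\sum_t\hat f_tz^{a-t}$ and $W(z)=\sum_{k=1}^m\hat w_kz^k$. The sums in (2.5) are the coefficients of $z^{a+1},\dots,z^{a+m}$ in $FW$. The other coefficients involve only $\hat w_1,\dots,\hat w_a$, which have modulus at most one. Since $\|F\|\ge1$, we get $\|FW\|\lesssim\|F\|$. Now (2.1) gives $\|W\|\lesssim1$. ∎

The next lemma is a special case of an inequality of Rietsch [10]. We include the known Perron–Frobenius argument.

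**Lemma 2.** *Let $a\ge1$, $d\ge0$ and $a+d\le m$. If $z_1,\dots,z_a$ are distinct $m$th roots of unity, then*
$$|h_d(z_1,\dots,z_a)|\le\Pi(m,a,d):=\prod_{t=1}^d\frac{\sin((a+t-1)\pi/m)}{\sin(t\pi/m)}.$$
*Equality holds for consecutive roots, and $\Pi(m,a,d)>0$.*

*Proof.* We may assume $d\ge1$. With $\zeta=e^{2\pi\mathrm i/m}$, the value at consecutive roots follows from
$$h_d(1,\zeta,\dots,\zeta^{a-1})=\prod_{t=1}^d\frac{1-\zeta^{a+t-1}}{1-\zeta^t}.$$
Let $z'_1,\dots,z'_b$, $b=m-a$, be the remaining roots. Since $\prod_{k=1}^m(1-\zeta^kt)=1-t^m$ and $d<m$, we have $|h_d(z)|=|e_d(z')|$. Multiply all $z'_s$ by one unimodular number so that $(z'_s)^m=(-1)^{b-1}$.

For $0\le k_1<\dots<k_b<m$, put $D_k=\det[(z'_s)^{k_t}]$. The product $e_d(z')D_k$ is the sum of the determinants obtained by raising $d$ of the exponents by one. Each of them is zero or some $D_{k'}$, because a column with exponent $m$ can be moved to the front and given exponent $0$ without changing the determinant. So the nonzero vector $(D_k)$ is an eigenvector, with eigenvalue $e_d(z')$, of a nonnegative matrix independent of $z'$.

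For the consecutive points $z'_s=e^{\pi\mathrm i(2s-b-1)/m}$, the Vandermonde formula shows that $D_k$ is a constant multiple of $\prod_{t<u}\sin((k_u-k_t)\pi/m)>0$. The corresponding eigenvalue is therefore the spectral radius. ∎

**Lemma 3.** *Given $z_0\in\mathbb C$, $t_0>0$ and at most $2n$ points $w$, there is $t\in[t_0,2t_0]$ such that $|z-w|\gtrsim t+|z_0-w|$ for all these $w$ and all $|z-z_0|=t$. The constant depends only on $n$.*

*Proof.* Choose $t$ at distance at least $t_0/(4n+2)$ from every number $|z_0-w|$, and use $|z-w|\ge\big|t-|z_0-w|\big|$. ∎

## 3 Hölder perturbation bounds for $x$ and $y$

Let $(A,B)$ be any regular pair and fix $i>j$. Write $\mathbb C^n=\bigoplus_s\mathcal J_s$, where $\mathcal J_s$ is spanned by one Jordan chain of $M$, of length $m_s$ and with eigenvalue $\mu_s$. Define
$$a_s=\#\{l\le j:\lambda_l=\mu_s\},\qquad q_s=\dim(\mathcal J_s\cap\mathcal V_{i-1}),\qquad d_s=\max(q_s-a_s+1,0).$$
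Call $s$ *active* if $a_s\ge1$ and $q_s<m_s$, and set
$$\theta_{ij}=\min_{s\text{ active}}\frac{d_s}{m_s}, \tag{3.1}$$
with $\theta_{ij}=1$ if no chain is active. An active chain has $d_s<m_s$. Thus $\theta_{ij}=1$ exactly when $\{\lambda_1,\dots,\lambda_j\}$ and $\{\lambda_i,\dots,\lambda_n\}$ are disjoint.

When one chain is discussed, we drop the index $s$ and denote its vectors by $g_1,\dots,g_m$, with $(M-\mu I)g_k=g_{k-1}$ and $g_0=0$. The subspace $\mathcal J_s\cap\mathcal V_{i-1}$ is invariant, so it equals $\operatorname{span}(g_1,\dots,g_q)$. Hence
$$\operatorname{dist}\Big(\sum_kw_kg_k,\ \mathcal V_{i-1}\Big)\asymp\max_{k>q}|w_k|, \tag{3.2}$$
since both sides are seminorms with the same kernel.

Take $\varepsilon$ so small that $\Lambda_\varepsilon$ lies well inside fixed disjoint discs around the distinct eigenvalues. Let $P_\mu$ and $\widetilde P_\mu$ be the spectral projectors of $M$ and $\widetilde M$ for the disc around $\mu$. The resolvent integral gives $\|\widetilde P_\mu-P_\mu\|_2\lesssim\varepsilon$. Every perturbed eigenvalue in this disc is joined to $\mu$ by a path in $\Lambda_\varepsilon$. So admissibility means that each $\widetilde\lambda_k$ lies in the disc around $\lambda_k$.

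**Upper bound.** Let $v\in\widetilde{\mathcal V}_j$ be a unit vector. Fix a chain and put
$$f(z)=\prod_{l\le j,\ \lambda_l=\mu}(z-\widetilde\lambda_l)=\sum_{t=0}^af_t(z-\mu)^t.$$
This is the characteristic polynomial of $\widetilde M$ on $\widetilde P_\mu\widetilde{\mathcal V}_j$. Thus $f(\widetilde M)\widetilde P_\mu v=0$, and $\|f(M)P_\mu v\|_2\lesssim\varepsilon$. Let $\sum_kw_kg_k$ be the component of $v$ in $\mathcal J_s$, and set $w_k=0$ for $k>m$. Then
$$|w_k|\lesssim1,\qquad\Big|\sum_{t=0}^af_tw_{k+t}\Big|\lesssim\varepsilon,\qquad1\le k\le m. \tag{3.3}$$

If $a=0$, this component is $O(\varepsilon)$. If $q=m$, it lies in $\mathcal V_{i-1}$. If the chain is active, its distance from $\mathcal V_{i-1}$ is $O(\varepsilon^{d/m})$. This is trivial for $d=0$, and follows from Lemma 1 and (3.2) for $d\ge1$. Summing over the chains and using (2.3), we obtain $\omega^y_{ij}(\varepsilon)\lesssim\varepsilon^{\theta_{ij}}$.

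**Lower bound.** Take an active chain and let $a'=\min(a,q+1)$, so that $a'+d=q+1\le m$. Define $E$ by $Eg_1=r^mg_m$, with $E=0$ on all other vectors of the Jordan basis. Here $r^m$ is a sufficiently small fixed positive multiple of $\varepsilon$. Whenever $z^m=r^m$, the vector $g(z)=\sum_kz^{k-1}g_k$ is an eigenvector of $M+E$ for $\mu+z$.

Let $\zeta=e^{2\pi\mathrm i/m}$, and let $\mathcal S$ be spanned by $g(r),g(r\zeta),\dots,g(r\zeta^{a'-1})$. In the range of each perturbed spectral projector choose a complete invariant flag, passing through $\mathcal S$ in the case of $\widetilde P_\mu$. Interleave these flags in the order $\lambda_1,\dots,\lambda_n$. The resulting decomposition is admissible, and $\mathcal S\subset\widetilde{\mathcal V}_j$ because $a'\le a$.

In particular, $\widetilde{\mathcal V}_j$ contains
$$g[r,r\zeta,\dots,r\zeta^{a'-1}]=\sum_{k=a'}^mr^{k-a'}h_{k-a'}(1,\zeta,\dots,\zeta^{a'-1})\,g_k.$$
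This vector has norm $\asymp1$. By Lemma 2, its coefficient of $g_{q+1}$ has modulus $r^d\,\Pi(m,a',d)\asymp\varepsilon^{d/m}$. So (3.2) and (2.3) give $\omega^y_{ij}(\varepsilon)\gtrsim\varepsilon^{d/m}$.

If no chain is active, let $G$ rotate the plane of $v_1$ and $v_n$ through a small multiple of $\varepsilon$. Then $\widetilde M=GMG^H$ and $\widetilde V=GV$ give an admissible decomposition with $|y_{n1}|\asymp\varepsilon$.

Together, the two estimates prove our main result.

**Theorem 1.** *Let $(A,B)$ be any regular pair with a decomposition (1.1), and let $\theta_{ij}$ be given by (3.1). There are $c,C,\varepsilon_0>0$ such that, for all $i>j$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{\theta_{ij}}\le\omega^x_{ij}(\varepsilon)\le C\varepsilon^{\theta_{ij}},\qquad c\,\varepsilon^{\theta_{ij}}\le\omega^y_{ij}(\varepsilon)\le C\varepsilon^{\theta_{ij}}.$$
*In particular, $|x_{ij}|,|y_{ij}|\le C\varepsilon^{\theta_{ij}}$ for every admissible decomposition (2.2).*

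**Remark 1.** The theorem shows that $\theta_{ij}$ does not depend on the rotation or on the Jordan basis. For a nonderogatory pair it can be read from the diagonal:
$$\theta_{ij}=\min_\mu\frac{1+\#\{l:\ j<l<i,\ \lambda_l=\mu\}}{\text{multiplicity of }\mu}.$$
Here $\mu$ runs over the eigenvalues that occur both at a position $\le j$ and at a position $\ge i$, and $\theta_{ij}=1$ if there are none.

**Remark 2.** The case $i=j+1$ concerns one invariant subspace, where the exponent $1/m$ is known [9]. Our upper bound holds for all admissible decompositions, and the lower bound refers to the worst one. A favourable ordering inside a cluster can make a particular block smaller, as in [8].

## 4 Nonlinear perturbation bounds for $x$ and $y$

The constants in Theorem 1 may deteriorate when different eigenvalues approach each other. To obtain uniform bounds, let $\mathcal K_\eta$, $\eta>0$, be the set of pairs with
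$$\|A\|_2\le1,\qquad\|B\|_2\le1,\qquad\sigma_n(B)\ge\eta,\qquad\sigma_{n-1}(A-zB)\ge\eta\quad\text{for all }z\in\mathbb C.$$
After rotation and scaling, every regular nonderogatory pair belongs to some $\mathcal K_\eta$. No separation of the eigenvalues is assumed. In this section $(A,B)\in\mathcal K_\eta$, and $\varepsilon\le\varepsilon_0(n,\eta)$ is small.

Define $\rho_k>0$ by
$$N_k(\rho_k)=\varepsilon,\qquad N_k(t)=\prod_{m=1}^n(t+|\lambda_k-\lambda_m|).$$
Then $\varepsilon\lesssim\rho_k\le\varepsilon^{1/n}$. For fixed $i>j$, let $J=\{1,\dots,j\}\cup\{i,\dots,n\}$ and $\delta_k=\min_{l\le j}|\lambda_k-\lambda_l|$, and put
$$\Gamma_{ij}(\varepsilon)=\max_{k\ge i}\ \prod_{m\in J\setminus\{k\}}\frac1{\rho_k+\delta_k+|\lambda_k-\lambda_m|}. \tag{4.1}$$
Setting every $\rho_k$ to zero defines $\Gamma_{ij}(0)$. We also use the polynomials
$$p(z)=\det(zI-M),\qquad p_1(z)=\prod_{l\le j}(z-\lambda_l),\qquad p_2(z)=\prod_{k\ge i}(z-\lambda_k).$$

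**Location of the eigenvalues.** Since $\|\widetilde p-p\|\lesssim\varepsilon$, we have $|p|\lesssim\varepsilon$ on $\Lambda_\varepsilon$. The function $N_m(t)/t$ is nondecreasing. So for $H\ge1$, Lemma 3 gives a circle around $\lambda_m$, of radius at most $2H\rho_m$, on which $|p|\gtrsim N_m(H\rho_m)\ge H\varepsilon$. For a large constant $H$ this circle misses $\Lambda_\varepsilon$. Admissibility then gives
$$|\widetilde\lambda_m-\lambda_m|\le C_1\rho_m,\qquad C_1=2H. \tag{4.2}$$
It follows that, for all $k$ and $m$,
$$\rho_k+|\lambda_k-\widetilde\lambda_m|\asymp\rho_k+|\lambda_k-\lambda_m|. \tag{4.3}$$
This is clear if $|\lambda_k-\lambda_m|\ge2C_1\rho_m$. Otherwise $N_k(\rho_m)\lesssim N_m(\rho_m)=\varepsilon$, so $\rho_m\lesssim\rho_k$ and both sides are $\asymp\rho_k$.

**Reduction to polynomials.** The matrices with $\|M\|_2\le1/\eta$ and $\sigma_{n-1}(M-zI)\ge\eta$ for all $z$ form a compact set, and each has a cyclic vector. The continuous function $\max_{\|g\|_2=1}\sigma_n([g,Mg,\dots,M^{n-1}g])$ therefore has a positive minimum on this set.

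Fix a maximizing $g$. On polynomials of degree less than $n$, define $Kf=f(M)g$ and $\widetilde Kf=f(\widetilde M)g$. These maps and their inverses have norm $\lesssim1$, and $\|\widetilde K-K\|\lesssim\varepsilon$. The map $K$ identifies $M$ with multiplication by $z$ modulo $p$, whose invariant subspaces are the ideals. Thus
$$\mathcal V_l=K\{wF_l:\deg w<l\},\qquad F_l=p\Big/\prod_{m\le l}(z-\lambda_m), \tag{4.4}$$
and the same holds with tildes. Note that $F_{i-1}=p_2$.

By (2.1), a unit vector $v\in\widetilde{\mathcal V}_j$ has the form $\widetilde K(w\widetilde F_j)$ with $\|w\|\lesssim1$. Newton's interpolation formula for the remainder modulo $p_2$ gives
$$\operatorname{dist}(v,\mathcal V_{i-1})\lesssim\varepsilon+\max_{m\ge i}\big|(w\widetilde F_j)[\lambda_i,\dots,\lambda_m]\big|. \tag{4.5}$$
Each divided difference equals
$$\frac1{2\pi\mathrm i}\oint\frac{b\,\widetilde p}{\widetilde p_1p_2}\,dz,\qquad b=w\prod_{k>m}(z-\lambda_k),$$
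along any contour enclosing the zeros of $p_2$ once. Here $\|b\|\lesssim1$.

**Choice of the contour.** For $k\ge i$ let $\delta'_k=\min_{l\le j}|\lambda_k-\widetilde\lambda_l|$. Apply Lemma 3 to all the points $\lambda_m,\widetilde\lambda_m$, with centre $\lambda_k$ and $t_0=\frac14\max(\rho_k,\delta'_k)$. This gives a disc $D_k$ of radius $t_k$. By (4.3), $t_k\asymp\rho_k+\delta_k$ and
$$|\widetilde p_1p_2|\gtrsim t_k/\Gamma_{ij}(\varepsilon)\quad\text{on }\partial D_k. \tag{4.6}$$

Let $\Omega$ be the union of all $D_k$, and $\Omega'$ the union of those with $\delta'_k<\rho_k$. The other discs contain no zero of $\widetilde p_1$. The function $p/(\widetilde p_1p_2)$ has poles only at such zeros. Hence
$$\oint_{\partial\Omega}\frac{b\,\widetilde p}{\widetilde p_1p_2}\,dz=\oint_{\partial\Omega}\frac{b\,(\widetilde p-p)}{\widetilde p_1p_2}\,dz+\oint_{\partial\Omega'}\frac{b\,p}{\widetilde p_1p_2}\,dz.$$
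On $\partial\Omega$ we have $|\widetilde p-p|\lesssim\varepsilon$. A disc used in $\Omega'$ has $t_k\le\rho_k$, so $|p|\le N_k(\rho_k)=\varepsilon$ on its boundary. Both contours consist of arcs of the circles $\partial D_k$. By (4.6), both integrals are $\lesssim\varepsilon\Gamma_{ij}(\varepsilon)$. Since $\Gamma_{ij}(\varepsilon)\gtrsim1$, (4.5) and (2.3) give
$$\omega^y_{ij}(\varepsilon)\lesssim\varepsilon\Gamma_{ij}(\varepsilon). \tag{4.7}$$

**The linear approximation.** Suppose now that $\delta_k>0$ for all $k\ge i$. Let the subscripts $1$ and $2$ refer to the index ranges $1,\dots,j$ and $i,\dots,n$. Consider
$$T_{22}Y-XT_{11}=-U_2^H\Delta A\,V_1,\qquad R_{22}Y-XR_{11}=-U_2^H\Delta B\,V_1. \tag{4.8}$$
This is a closed subsystem of the linearized equations of [15]. Eliminating $X$ gives the first of the equations
$$S_{22}Y-YS_{11}=-V_2^HE_0V_1,\qquad S_{22}\widehat Y-\widehat Y\widetilde S_{11}=-V_2^HE\widetilde V_1. \tag{4.9}$$
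The spectra of $S_{11}$ and $S_{22}$ are disjoint, so (4.8) has a unique solution even when $L$ is singular. Let $x^{\rm lin}_{ij}$ and $y^{\rm lin}_{ij}$ be the upper right entries of $X$ and $Y$. Let $c^x_{ij}$ and $c^y_{ij}$ be their norms as linear functionals of $(\Delta A,\Delta B)$.

The second equation in (4.9) holds exactly for $\widehat Y=V_2^H\widetilde V_1$, whose upper right entry is $y_{ij}$. It follows from $V_2^HM=S_{22}V_2^H$ and $\widetilde M\widetilde V_1=\widetilde V_1\widetilde S_{11}$, as in the argument of Davis and Kahan [1].

Put $\rho=\max_{l\le j}\rho_l$. Polynomial division and (4.2) give $\|\widetilde F_l-F_l\|\lesssim\rho$ for $l\le j$. The $F_l$ are monic, of different degrees and of bounded norm, so $[KF_1,\dots,KF_j]$ has singular values $\asymp1$. By (4.4), its Gram–Schmidt orthonormalization is $V_1$ up to phases, and likewise with tildes. Therefore, whether or not the $\delta_k$ are positive,
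$$\|\widetilde V_1-V_1\|_2+\|\widetilde S_{11}-S_{11}\|_2\lesssim\rho. \tag{4.10}$$

Define
$$s_{ij}(\varepsilon)=\max_{l\le j,\ k\ge i}\frac{\rho_l}{|\lambda_l-\lambda_k|},$$
so that $\varepsilon\lesssim\rho\lesssim s_{ij}(\varepsilon)$. Choose the discs $D_k$ anew by Lemma 3, now with $t_0=\delta_k/4$, and let $\Omega$ be their union. Then $|p_1p_2|\gtrsim t_k/\Gamma_{ij}(0)$ on $\partial D_k$, and
$$Y=-\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\operatorname{adj}(zI-S_{22})\,V_2^HE_0V_1\,\operatorname{adj}(zI-S_{11})}{p_2(z)\,p_1(z)}\,dz.$$
In particular, $\|Y\|_2\lesssim\varepsilon\Gamma_{ij}(0)$.

If $s_{ij}(\varepsilon)\le1/(4C_1)$, then (4.2) shows that $\widetilde p_1$ has no zero in $\overline\Omega$, and that $|p_1/\widetilde p_1-1|\lesssim s_{ij}(\varepsilon)$ there. So $\widehat Y$ is given by the analogous integral along the same contour. By (2.4) and (4.10), the two numerators differ by $O(\varepsilon\rho)$. Hence
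$$\|\widehat Y-Y\|_2\lesssim\varepsilon\,\Gamma_{ij}(0)\,s_{ij}(\varepsilon).$$
If $s_{ij}(\varepsilon)>1/(4C_1)$, the same estimate follows from (4.7), the bound for $Y$, and $\Gamma_{ij}(\varepsilon)\le\Gamma_{ij}(0)$. This establishes the next theorem.

**Theorem 2.** *There are $C,\varepsilon_0>0$, depending only on $n$ and $\eta$, with the following property. If $(A,B)\in\mathcal K_\eta$, $0<\varepsilon\le\varepsilon_0$ and $i>j$, then every admissible decomposition (2.2) satisfies*
$$|x_{ij}|,\ |y_{ij}|\le C\,\varepsilon\,\Gamma_{ij}(\varepsilon). \tag{4.11}$$
*If $\{\lambda_1,\dots,\lambda_j\}$ and $\{\lambda_i,\dots,\lambda_n\}$ are disjoint, then also*
$$|x_{ij}-x^{\rm lin}_{ij}|,\ |y_{ij}-y^{\rm lin}_{ij}|\le C\,\varepsilon\,\Gamma_{ij}(0)\,s_{ij}(\varepsilon). \tag{4.12}$$

**Remark 3.** For distinct eigenvalues, $c^x_{ij}$ and $c^y_{ij}$ are the norms of the corresponding rows of $L^{-1}$, and $\rho_l\le\varepsilon/|p'(\lambda_l)|$. So (4.12) contains Theorem 1 of [15], together with a remainder:
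$$|y_{ij}|\le c^y_{ij}\,\varepsilon+\frac{C\,\Gamma_{ij}(0)\,\varepsilon^2}{\min_{l\le j,\,k\ge i}|p'(\lambda_l)|\,|\lambda_l-\lambda_k|}.$$
We have not computed $C$, and it may grow quickly with $n$ and $1/\eta$. Example 3 shows that (4.11) has the right order throughout a coalescence of eigenvalues. We do not claim this for every spectrum.

## 5 Condition numbers for $x$ and $y$

Fix a regular nonderogatory pair and $i>j$. We determine
$$\kappa^y_{ij}=\lim_{\varepsilon\to0}\ \varepsilon^{-\theta_{ij}}\sup|y_{ij}|, \tag{5.1}$$
where the supremum is as in the definition of $\omega^y_{ij}$, and the analogous number $\kappa^x_{ij}$. Section 4 applies after scaling the pair. If $\theta_{ij}=1$, then (4.12) gives $\kappa^y_{ij}=c^y_{ij}$, because $s_{ij}(\varepsilon)\to0$.

Let $\theta_{ij}<1$, and let $\mathcal M$ be the set of eigenvalues whose chains attain the minimum in (3.1). For $\mu\in\mathcal M$ we use the notation $m,a,q,d,g_k$ of Section 3. Now $d=q-a+1$ and $1\le d<m$. Let $\ell_k^H$ be the coordinate functional of $g_k$ in the Jordan basis. Write $(\Delta A,\Delta B)=\varepsilon(A_1,B_1)$ and $r=\varepsilon^{1/m}$. All the terms $o(1)$ below are uniform in the perturbation and the admissible decomposition.

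We first recall Lidskii's description of the eigenvalues [4, 6]. In the basis $\widetilde P_\mu g_k$, the restriction of $\widetilde M-\mu I$ has the matrix $N+[\ell_k^HEg_l]+O(\varepsilon^2)$, where $N$ is the nilpotent Jordan block. The nonleading coefficients of its characteristic polynomial are $O(\varepsilon)$. By (2.4), the constant coefficient is $-\varepsilon\tau_\mu+O(\varepsilon^2)$, where
$$\tau_\mu=\ell_m^HB^{-1}(A_1-\mu B_1)g_1.$$
So the $m$ numbers $(\widetilde\lambda_l-\mu)/r$ with $\lambda_l=\mu$ are, up to $o(1)$, the roots of $z^m=\tau_\mu$. Let $z^\mu$ be the list of those $a$ roots that correspond to $l\le j$. Every choice of $a$ of the $m$ roots occurs in an admissible decomposition. The largest possible value of $|\tau_\mu|$ is
$$\gamma_\mu=\sqrt{1+|\mu|^2}\ \|g_1\|_2\,\|\ell_m^HB^{-1}\|_2.$$

Next apply (3.3) to $v=\widetilde v_j$, so that $w_k=\ell_k^H\widetilde v_j$, and rescale as in Lemma 1. By (4.10),
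$$\hat w_k=o(1)\quad(k<a),\qquad\hat w_a=\ell_a^Hv_j+o(1).$$
Moreover, $\hat f_t=(-1)^{a-t}e_{a-t}(z^\mu)+o(1)$. As in (2.5), $\sum_t\hat f_t\hat w_{k+t}=o(1)$ for $1\le k\le d$, since $d<m$. The identity $\sum_u(-1)^ue_uh_{k-u}=0$, $k\ge1$, now gives by induction
$$\hat w_{a+k}=(\ell_a^Hv_j)\,h_k(z^\mu)+o(1),\qquad0\le k\le d.$$

We have $v_i^Hg_k=0$ for $k\le q$, and $w_k=o(r^d)$ for $k>q+1$ by Lemma 1. By Section 3, the chains outside $\mathcal M$ contribute $o(\varepsilon^{\theta_{ij}})$ to $y_{ij}$. Therefore
$$\varepsilon^{-\theta_{ij}}y_{ij}=\sum_{\mu\in\mathcal M}(v_i^Hg_{q+1})(\ell_a^Hv_j)\,h_d(z^\mu)+o(1). \tag{5.2}$$
Thus the limit (5.1) exists and is the maximal modulus of this sum. By Lemma 2, the maximal modulus of one term is
$$\kappa_\mu=|v_i^Hg_{q+1}|\ |\ell_a^Hv_j|\ \gamma_\mu^{d/m}\prod_{t=1}^d\frac{\sin((a+t-1)\pi/m)}{\sin(t\pi/m)}. \tag{5.3}$$

Choose the perturbation and $z^\mu$ so that one term is maximal. For each other eigenvalue in $\mathcal M$, multiply its list by all roots of unity of its own order $m$, and average. The other terms average to zero because $1\le d<m$. So some choice makes the modulus of the sum at least $\kappa_\mu$. We have proved the following.

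**Theorem 3.** *Let $(A,B)$ be regular and nonderogatory, rotated so that $B$ is nonsingular, and let $i>j$. The limit (5.1) exists. If $\theta_{ij}=1$, it equals $c^y_{ij}$. If $\theta_{ij}<1$, then*
$$\max_{\mu\in\mathcal M}\kappa_\mu\le\kappa^y_{ij}\le\sum_{\mu\in\mathcal M}\kappa_\mu.$$
*In particular, $\kappa^y_{ij}$ is given by (5.3) when only one eigenvalue attains the minimum in (3.1). The same holds for $\kappa^x_{ij}$, with $c^x_{ij}$ in place of $c^y_{ij}$ and with $|u_i^HBg_{q+1}|\,|\ell_a^HB^{-1}u_j|$ in place of the first two factors of (5.3).*

**Remark 4.** If $\lambda_i=\lambda_j=\mu\in\mathcal M$, then $\mathcal V_i=\mathcal V_{i-1}\oplus\operatorname{span}(g_{q+1})$ and $\mathcal V_j=\mathcal V_{j-1}\oplus\operatorname{span}(g_a)$. Hence $\kappa_\mu>0$, and the entry $y_{ij}$ itself attains the order in Theorem 1. At other positions, one of the first two factors of (5.3) can vanish.

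## 6 Perturbation bounds for $U$, $V$, $T$ and $R$

Let $\Phi$ be the symmetric matrix with $\Phi_{ij}=\varepsilon\Gamma_{ij}(\varepsilon)$ for $i>j$ and $\Phi_{jj}=\sum_{i\ne j}\Phi_{ij}^2$. Let $\mathbf 1$ be the matrix of ones. Absolute values and $\preceq$ are entrywise.

**Theorem 4.** *There are $C,\varepsilon_0>0$, depending only on $n$ and $\eta$, such that for $(A,B)\in\mathcal K_\eta$ and $0<\varepsilon\le\varepsilon_0$, every admissible decomposition satisfies*
$$|\Delta U|\preceq C|U|\Phi,\qquad|\Delta V|\preceq C|V|\Phi,$$
$$|\Delta T|\preceq C\big(\Phi|T|+|T|\Phi+\Phi|T|\Phi\big)+\varepsilon\mathbf 1.$$
*The last bound also holds with $R$ in place of $T$.*

*Proof.* We show that $|V^H\Delta V|\preceq C\Phi$. Below the diagonal this is (4.11).

By (4.2) and (4.3), $\rho_k+|\widetilde\lambda_k-\widetilde\lambda_m|\asymp\rho_k+|\lambda_k-\lambda_m|$. Thus $\widetilde N_k(\rho_k)\asymp\varepsilon$, which gives $\widetilde\rho_k\asymp\rho_k$ and $\widetilde\Gamma_{ij}\asymp\Gamma_{ij}$. The proof of (4.7) used only (4.2), the estimate $\|\widetilde p-p\|\lesssim\varepsilon$, and the bounds on $M,\widetilde M,K,\widetilde K$. It therefore applies with $M$ and $\widetilde M$ interchanged, and yields $|v_j^H\widetilde v_i|\lesssim\Phi_{ij}$ for $i>j$.

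On the diagonal,
$$0\le1-v_j^H\widetilde v_j\le1-(v_j^H\widetilde v_j)^2=\sum_{i\ne j}|v_i^H\widetilde v_j|^2\lesssim\Phi_{jj}.$$
In the same way, $|U^H\Delta U|\preceq C\Phi$. This gives the bounds for $U$ and $V$. The others follow from
$$\widetilde T=(I+U^H\Delta U)^H\,T\,(I+V^H\Delta V)+\widetilde U^H\Delta A\,\widetilde V$$
and the corresponding identity for $\widetilde R$. ∎

## 7 Perturbation bound for simple generalized eigenvalues

Let $\lambda$ be a simple eigenvalue of a regular pair, with right and left eigenvectors $\xi$ and $\psi$. The other eigenvalues may have any multiplicities. The condition number of $\lambda$ in the chordal metric $\chi$ is [12]
$$\kappa=\frac{\|\xi\|_2\|\psi\|_2}{\sqrt{|\psi^HA\xi|^2+|\psi^HB\xi|^2}}.$$
Let $\Omega_\varepsilon$ be the component of $\Lambda_\varepsilon$ containing $\lambda$. Let $\varepsilon_*>0$ be such that $\Omega_\varepsilon$ contains no other eigenvalue of $(A,B)$ for $\varepsilon<\varepsilon_*$. Then all pairs at distance less than $\varepsilon_*$ are regular.

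We use Koebe's growth theorem [2]: if $\varphi$ is holomorphic and injective on $|t|<\varepsilon_*$, then
$$|\varphi(t)-\varphi(0)|\le\frac{|\varphi'(0)|\,|t|}{(1-|t|/\varepsilon_*)^2}. \tag{7.1}$$

Let $\varepsilon<\varepsilon_*$ and $\widetilde\lambda\in\Omega_\varepsilon$, with $\widetilde\lambda\ne\lambda$. A rotation does not change $\kappa$, so we may assume $\widetilde\lambda=0$. Then $t_0=\sigma_n(A)\le\varepsilon$, and $A+t_0uv^H$ is singular for some unit vectors $u,v$.

For $|t|\le\varepsilon'<\varepsilon_*$, continuity shows that $(A+tuv^H,B)$ has exactly one eigenvalue $\varphi(t)$ in $\Omega_{\varepsilon'}$, counted with multiplicity. This defines a holomorphic map from $|t|<\varepsilon_*$ to the Riemann sphere, with $\varphi(0)=\lambda$ and $\varphi(t_0)=0$. In particular, $\varphi$ is not constant.

For fixed $z$, the determinant of $A+tuv^H-zB$ is affine in $t$. So a finite value taken twice by $\varphi$ would be an eigenvalue for every $t$, and $\varphi$ would be constant. If $\varphi$ took the value $\infty$, then $B$ would be singular, with the same consequence. Thus $\varphi$ is finite and injective. Finally,
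$$|\varphi'(0)|=\frac{|\psi^Hu|\,|v^H\xi|}{|\psi^HB\xi|}\le\kappa\sqrt{1+|\lambda|^2},\qquad\chi(\lambda,0)=\frac{|\lambda|}{\sqrt{1+|\lambda|^2}}.$$
Applying (7.1) at $t_0$ gives the last result.

**Theorem 5.** *Let $\lambda$, $\kappa$ and $\varepsilon_*$ be as above. For $\varepsilon<\varepsilon_*$ and every $\widetilde\lambda\in\Omega_\varepsilon$,*
$$\chi(\lambda,\widetilde\lambda)\le\frac{\kappa\,\varepsilon}{(1-\varepsilon/\varepsilon_*)^2}.$$

**Remark 5.** The first order chordal bounds in [12, 15] neglect higher order terms. Theorem 5 neglects nothing, keeps the exact first order constant, and has no factor depending on $n$.

## 8 Examples

**Example 1.** Let $A$ be the nilpotent Jordan block of order $n$, and $B=U=V=I$. The theory of [15] does not apply, and [5] gives $O(\varepsilon^{1/n})$ for every entry. Theorem 3 gives
$$\sup|y_{ij}|=(1+o(1))\ \varepsilon^{(i-j)/n}\prod_{t=1}^{i-j}\frac{\sin((j+t-1)\pi/n)}{\sin(t\pi/n)},$$
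and the same formula for $x_{ij}$.

**Example 2.** Let $B=I_6$, and let $A$ be nilpotent with Jordan chains $g_1,\dots,g_4$ and $g'_1,g'_2$ that form an orthonormal basis. Take $U=V=[g_1,g'_1,g_2,g_3,g'_2,g_4]$. Formula (3.1) gives
$$(\theta_{21},\theta_{31},\theta_{41},\theta_{51},\theta_{61})=\big(0,\tfrac14,\tfrac12,\tfrac12,\tfrac34\big).$$
The first Schur vector need not converge to $v_1$, but its last four coordinates tend to zero, at least at the indicated rates.

**Example 3.** Let $B=U=V=I$, and let $A$ be upper bidiagonal with diagonal $\lambda_k=k\delta$, $0\le\delta\le1$, and ones above it. By compactness, a fixed multiple of this pair lies in $\mathcal K_\eta$ with $\eta$ depending only on $n$. We claim that, uniformly in $\delta$ and in small $\varepsilon$,
$$\omega^y_{ij}(\varepsilon)\asymp\frac{\varepsilon}{(\delta+\varepsilon^{1/n})^{\,n-i+j}}. \tag{8.1}$$
The upper bound is (4.7), because $\rho_k+\delta\asymp\delta+\varepsilon^{1/n}$.

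For the lower bound, add $\varepsilon$ to the $(n,1)$ entry of $A$. The new eigenvalues solve $p(z)=\varepsilon$, and the eigenvectors $g(z)$ have entries $\prod_{m<k}(z-\lambda_m)$, $k=1,\dots,n$. The vector $g[\widetilde\lambda_1,\dots,\widetilde\lambda_j]\in\widetilde{\mathcal V}_j$ has norm $\asymp1$.

- If $\varepsilon/\delta^n$ is small, its $i$th entry is $\varepsilon\,(1/p_2)[\widetilde\lambda_1,\dots,\widetilde\lambda_j]$, and $\widetilde\lambda_l/\delta$ is close to $l$. No derivative of $1/p_2$ vanishes on the real line to the left of $\lambda_i$. So this entry has modulus $\asymp\varepsilon\delta^{-(n-i+j)}$.
- If $\varepsilon/\delta^n$ is large, the set $\{|p|\le\varepsilon\}\subset\Lambda_\varepsilon$ is connected. We may then order the numbers $\varepsilon^{-1/n}\widetilde\lambda_l$ close to consecutive roots of unity. By Lemma 2, the $i$th entry has modulus $\asymp\varepsilon^{(i-j)/n}$.

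The intermediate range follows because $\omega^y_{ij}$ is nondecreasing. This proves (8.1).

For fixed $\delta>0$, the vector $g[\widetilde\lambda_1,\dots,\widetilde\lambda_l]$ is $v_l+O(\varepsilon)$ for each $l$. The first case therefore also shows that $c^y_{ij}\gtrsim\delta^{-(n-i+j)}\asymp\Gamma_{ij}(0)$, and (4.12) becomes
$$|y_{ij}|\le c^y_{ij}\,\varepsilon\,(1+C\varepsilon/\delta^n).$$
So the linear bound of [15] holds here, for each $y_{ij}$ and up to a factor close to one, as long as $\varepsilon\ll\delta^n$. A smallness condition of the quadratic type $\|L^{-1}\|_2^2\,\varepsilon\lesssim1$, familiar from fixed point arguments such as [11], would require $\varepsilon\lesssim\delta^{2n-2}$.

## References

1. C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.* 7 (1970).
2. P. L. Duren, *Univalent Functions*, Springer, 1983, Chapter 2.
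3. M. M. Konstantinov, P. Hr. Petkov, N. D. Christov, Nonlocal perturbation analysis of the Schur system of a matrix, *SIAM J. Matrix Anal. Appl.* 15 (1994).
4. V. B. Lidskii, Perturbation theory of non-conjugate operators, *USSR Comput. Math. Math. Phys.* 6 (1966).
5. A. Minenkova, E. Nitch-Griffin, V. Olshevsky, Gohberg–Kaashoek numbers and forward stability of the Schur canonical form, arXiv:2110.15334.
6. J. Moro, J. V. Burke, M. L. Overton, On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, *SIAM J. Matrix Anal. Appl.* 18 (1997).
7. P. H. Petkov, Componentwise perturbation analysis of the Schur decomposition of a matrix, *SIAM J. Matrix Anal. Appl.* 42 (2021).
8. A. C. M. Ran, L. Rodman, A. L. Rubin, Stability index of invariant subspaces of matrices, *Linear Multilinear Algebra* 36 (1993).
9. A. C. M. Ran, L. Roozemond, On strong α-stability of invariant subspaces of matrices, in *The Gohberg Anniversary Collection*, Birkhäuser, 1989.
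10. K. Rietsch, Quantum cohomology rings of Grassmannians and total positivity, *Duke Math. J.* 110 (2001).
11. G. W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, *SIAM Rev.* 15 (1973).
12. G. W. Stewart, J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.
13. J.-G. Sun, Perturbation bounds for the generalized Schur decomposition, *SIAM J. Matrix Anal. Appl.* 16 (1995).
14. H. Xu, Invariant subspace perturbation of a matrix with Jordan blocks, arXiv:2311.12219.
15. G. Zhang, H. Li, Y. Wei, Componentwise perturbation analysis for the generalized Schur decomposition, arXiv:2110.12725.
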